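\documentclass{article}
\usepackage{times,amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\str}{\mathrm{str}}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}

\title{A Run-off Between STV and Any Anonymous Voting Rule\\
Is Hard to Manipulate Unless NP = RP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Narodytska, Walsh and Xia combine two voting rules by holding a majority
run-off between their winners. Properties like Condorcet consistency pass to
the combination from just one of the two rules. We prove that computational
resistance to manipulation can be passed on in the same way. Let $H$ be STV,
ranked pairs, or the rule of Baldwin, Coombs or Nanson, with anonymous
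tie-breaking and an unbounded number of candidates. For \emph{every} anonymous
voting rule $X$, it is NP-hard under randomized reductions to decide whether
one unweighted voter can make a given candidate win the combination of $H$ and
$X$. The reduction does not depend on $X$. It is hard in the same sense to
approximate the number of manipulators needed within any constant factor
below 2. On the other hand, a second run-off can make manipulation by one voter
easy again.
\end{abstract}

\section{INTRODUCTION}

Engineers value components that give a guarantee whatever they are connected
to. A fuse protects the wiring no matter which appliance is plugged in. The
combinator of Narodytska, Walsh and Xia \cite{nwx12} lets voting rules play
this role. The rule $H+X$ holds a run-off between the winners of $H$ and $X$.
If $H$ is Condorcet consistent then so is $H+X$, whatever $X$ may be.

Their main computational question is whether such combinations resist
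manipulation. They suggest that resistance is typically inherited, and show
that it survives when STV is combined with plurality, veto, $k$-approval or
Borda. However, they also construct two hard rules whose combination is easy.
Is there a rule whose resistance survives with every partner?

One might expect not, as the partner sees the whole profile and has a lot of
power. If the manipulator's favourite beats everyone, $X$ can elect this
candidate outright. If someone beats the favourite, $X$ can stop the favourite
from winning. In neither case does it matter whether the manipulator has solved
the hard problem that a reduction has hidden in the count for $H$.

We prove that STV is nevertheless such a rule. So are ranked pairs, Nanson's
rule, and every rule that repeatedly eliminates the candidate with the lowest
positional score. If $H$ is any of these, then \emph{every anonymous rule whose
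winner is never beaten by the winner of $H$} is NP-hard to manipulate under
randomized reductions (Theorem~\ref{thm:main}). This holds with unweighted
votes, an unbounded number of candidates, and any fixed number of manipulators
including one. It covers $H+X$ for every anonymous $X$, provided ties are
broken anonymously. We do not need $X$ to be neutral, monotonic, unanimous or
even computable. We obtain a similar result when an elimination rule draws up a
shortlist of fixed size and any anonymous rule chooses from it
(Theorem~\ref{thm:short}).

The proof exploits the one thing that the partner cannot see, which is who the
manipulator is. We split a solution of a hard problem between seven votes, so
that any six can be generated without knowing a solution. Leaving out each vote
in turn gives a family of manipulation problems, with different preferred
candidates. If a solution exists, all these problems can be completed to the
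same profile. Someone must win this profile, so one of the manipulations
succeeds. If no solution exists, $H$ narrows the manipulator down to two
suspects and elects a candidate who beats the favourites of both.

\subsection{RELATED WORK}

Manipulation by one voter is known to be NP-hard for STV \cite{bo91}, ranked
pairs \cite{xia09}, and the rules of Nanson and Baldwin \cite{nwx11}. Davies,
Narodytska and Walsh \cite{dnw12} added Coombs' rule and the elimination
versions of veto and of truncated scoring rules. Our concern is whether such
hardness survives an arbitrary partner. The closest earlier result is the one
for four partners of STV in \cite{nwx12}. It uses deterministic reductions
adapted to each partner, whereas we use one randomized reduction for all
partners.

Conitzer and Sandholm \cite{cs03} and Elkind and Lipmaa \cite{el05} made many
common rules hard by eliminating some candidates first. Narodytska and Walsh
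\cite{nw13} and Fitzsimmons, Hemaspaandra and Hemaspaandra \cite{fhh13} showed
that the complexity of a two stage rule is in general independent of that of
its stages. Elkind and Erd\'elyi \cite{ee12} studied a manipulator who must
succeed under every rule on a list. Hemaspaandra, Hemaspaandra and Rothe
\cite{hhr07} gave a hybrid that inherits resistance to control from any one
neutral constituent. Their hybrid uses the names of the candidates to select
which rule to run, so a reduction can switch the other rules off. In a run-off,
the partner takes part in every election.

We borrow several tools. The sharing of a solution is an instance of the ``MPC
in the head'' method of Ishai, Kushilevitz, Ostrovsky and Sahai \cite{ikos07},
with additive shares in the style of \cite{gmw87}. Letting a vote choose between
two tied candidates goes back to Bartholdi and Orlin \cite{bo91}. The ability
of STV and ranked pairs to evaluate circuits underlies the P-hardness results
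in \cite{clps17,clp18}. Our construction for ranked pairs uses the standard
simulation of NOR gates by a greedy independent set (see \cite{cook85}).

\section{VOTING RULES}

A \emph{profile} is a list of total orders over $m$ candidates. A \emph{voting
rule} assigns one winner to every profile over every finite set of candidates,
so tie-breaking is part of the rule. The rule is \emph{anonymous} if the order
of the list does not matter. The \emph{margin} of $a$ over $b$ is the number of
votes preferring $a$ to $b$ less the number preferring $b$ to $a$. If it is
positive, $a$ \emph{beats} $b$. We use the following rules.

\smallskip
\noindent{\bf $\bullet$ Elimination rules:} For each $h\geq 2$, fix a scoring
vector $w_1\geq\dots\geq w_h$ with $w_1>w_h$. Vectors of different lengths need
not be related. While $h\geq 2$ candidates remain, we restrict the votes to
them and eliminate one candidate of lowest score. The rule may also specify
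that the count stops once a majority ranks the same candidate first, who then
wins. Plurality scores give {\bf STV}, Borda scores give {\bf Baldwin's rule},
and veto scores with the majority stop give {\bf Coombs' rule}.

\noindent{\bf $\bullet$ Nanson's rule:} Each round eliminates all remaining
candidates whose Borda score is below average. We treat the fate of a candidate
with exactly the average score as a matter of tie-breaking.

\noindent{\bf $\bullet$ Ranked pairs:} We take the ordered pairs $(a,b)$ by
decreasing margin, and lock the edge $a\to b$ unless it closes a cycle of locked
edges. The winner is the candidate with no incoming locked edge.

\noindent{\bf $\bullet$ Copeland:} The winner has the most pairwise victories.
Pairwise ties and ties in score are settled by a fixed order on the candidates.

\begin{dfn}
In \emph{manipulation of a rule $Z$ by $k$ voters}, we are given a profile $P$
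and a candidate $c$. We must decide whether $k$ votes can be appended to $P$ so
that $Z$ elects $c$. We write $\opt(P,c)$ for the least $k\geq 0$ for which
this is possible, or $\infty$ if there is none.
\end{dfn}

A problem is \emph{NP-hard under randomized reductions} if an oracle for it
lets us decide every problem in NP in polynomial time with bounded error. A
polynomial algorithm for such a problem gives NP $\subseteq$ BPP, and hence
NP = RP \cite{ko82}. We allow uniform draws from finite ranges, as coin flips
simulate these with negligible error.

We describe elections by weighted graphs. An edge $a\to b$ of integer weight
$W$ means that $M(a,b)=W$ and $M(b,a)=-W$, and $M$ is zero on all other pairs.
The \emph{strength} of $a$ in a set $S$ is $\str_S(a)=\sum_{b\in S}M(a,b)$.
McGarvey's construction \cite{mcg53} gives a profile with margins $2M$ in time
polynomial in $m$ and the largest weight.

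\section{VOTING RULE COMBINATOR}

The rule $H+X$ elects the majority winner between $H(P)$ and $X(P)$, with a tie
settled by the fixed order on the candidates. This is the combinator of
\cite{nwx12} whenever both base rules are majority voting on two candidates. We
need just one of its properties.

\begin{dfn}
A rule $Z$ \emph{withstands} $H$ if there is no profile $P$ in which $H(P)$
beats $Z(P)$.
\end{dfn}

Clearly $H+X$ withstands $H$. This leaves $H$ with little control over the
outcome. After one more run-off, it may have none.

\begin{proposition}\label{p:two}
For every anonymous polynomial time rule $H$, there is an anonymous polynomial
time rule $X$ with $(H+X)+Copeland=Copeland$. Manipulation of this combination
by one voter is polynomial.
\end{proposition}
\myproof
Settle pairwise ties by the fixed order, and let $z$ be the Copeland winner. If
$z$ equals or defeats $H(P)$, let $X(P)=z$. Otherwise, $z$ defeats some
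candidate who defeats $H(P)$, or else $H(P)$ would have more victories than
$z$. Let $X(P)$ be the first such candidate. In both cases $z$ wins the second
run-off. The greedy algorithm of \cite{btt89} manipulates Copeland.
\myqed

\section{STRATEGIC VOTING}

We reduce from the solvability of a system of quadratic equations over
$\mathbb{F}_2$, which is NP-complete \cite{gj79}. Since each variable equals its
square, we can write the system as $B(x,x)=e$, where $B$ is a vector valued
bilinear map. We first share a solution between $t\geq 3$ parties and show how
to detect a party that cheats. We then identify a property of $H$ that makes
every partner hard, and prove that our rules have it.

\subsection*{SHARING A SOLUTION}

A \emph{share} $s_j$ for party $j\in\{1,\dots,t\}$ consists of a vector $x_j$ of
the same length as $x$ and, for each $l\neq j$, a vector $u_{jl}$ of the same
length as $e$. Let $e_1=e$ and $e_j=0$ for $j>1$. Consider the equations
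\begin{align}
u_{jl}+u_{lj}&=B(x_j,x_l)+B(x_l,x_j),\label{e:pair}\\
B(x_j,x_j)+\sum_{l\neq j}u_{jl}&=e_j.\label{e:own}
\end{align}
Two shares $s_j$ and $s_l$ are \emph{consistent} if (\ref{e:pair}) holds for
the pair and (\ref{e:own}) holds for each of them. A family of shares is
consistent if every two of its members are. Let $V_i$ be the set of consistent
families with one share for each party other than $i$.

\begin{proposition}\label{p:share}
\begin{enumerate}
\item[(a)] If $s_1,\dots,s_t$ are consistent then $\sum_j x_j$ is a solution.
\item[(b)] We can sample uniformly from $V_i$ in polynomial time, whether or
not there is a solution.
\item[(c)] Let $x$ be a solution, and let $V(x)$ be the set of consistent
families of $t$ shares with $\sum_j x_j=x$. For every $i$, deleting $s_i$ is a
bijection from $V(x)$ to $V_i$.
\end{enumerate}
\end{proposition}
\myproof
If (\ref{e:pair}) holds for all pairs then, by bilinearity,
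\begin{equation}\label{e:sum}
\sum_j\Big(B(x_j,x_j)+\sum_{l\neq j}u_{jl}\Big)
=B\Big(\sum_j x_j,\sum_j x_j\Big).
\end{equation}
Together with (\ref{e:own}), this gives (a). For (b), choose uniformly the
vectors $x_j$ with $j\neq i$, and the vectors $u_{jl}$ with $j<l$ and
$j,l\neq i$. Then (\ref{e:pair}) determines each such $u_{lj}$, and
(\ref{e:own}) determines each $u_{ji}$. Every member of $V_i$ arises exactly
once. For (c), take a member of $V_i$. The sum $x$ determines $x_i$, and
(\ref{e:pair}) then determines each $u_{ij}$. The one remaining equation is
(\ref{e:own}) for party $i$. It follows from (\ref{e:sum}) as $B(x,x)=e$. Hence
there is exactly one extension in $V(x)$.
\myqed

\subsection*{ACCUSING THE MANIPULATOR}

Our voting rules add votes up, so they cannot inspect the shares one at a time.
A manipulator may therefore disturb the shares of other parties as well as
supply a false one. We model this as follows. Take a list in which each entry
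is a string in $\{0,1\}^L$ or is blank. A string $y\in\{0,1\}^L$ is a
\emph{reading} of the list if $y_\omega=b$ whenever more than half of all the
entries have $b$ in position $\omega$. Other positions of $y$ are arbitrary.

We encode each share $s_j$ by a string $\sigma_j(s_j)$. There is a position
$(j,\lambda,l)$ for each party $j$, each bit $\lambda$ of a share of $j$, and
each party $l\neq j$. In this position, $\sigma_j(s_j)$ has the value of bit
$\lambda$ of $s_j$, the string of party $l$ has 0, and the strings of the other
$t-2$ parties have 1.

Fix $k\geq 1$, and call $k$ copies of a string a \emph{bloc}. For a family $s$
of shares, the list $E(s)$ has one bloc of $\sigma_j(s_j)$ for each share in
$s$, and $t-3$ blocs of the zero string.

\begin{proposition}\label{p:accuse}
From the system, we can construct in polynomial time a circuit $A$ which, on
each input in $\{0,1\}^L$, either accepts or accuses a pair of parties, such
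that the following hold.
\begin{enumerate}
\item[(a)] If $s$ is a consistent family of $t$ shares, $A$ accepts every
reading of $E(s)$.
\item[(b)] Suppose there is no solution, $s\in V_i$, and fewer than $2k$
arbitrary entries are appended to $E(s)$. On every reading of this list, $A$
accuses a pair containing $i$.
\end{enumerate}
\end{proposition}
\myproof
On input $y$, let $I_{j,\lambda}=\{l : y_{(j,\lambda,l)}=1\}$. If some
$I_{j,\lambda}$ is a singleton $\{l\}$, the circuit takes the first such set and
accuses $\{j,l\}$. Otherwise it decodes bit $\lambda$ of share $j$ as 1 iff
$I_{j,\lambda}$ is non-empty. It accuses the first inconsistent pair of decoded
shares, and accepts if there is none.

In both (a) and (b), the list has fewer than $(2t-2)k$ entries, so any $t-1$
blocs are a majority. In (a), leave aside the bloc of $j$. The other blocs split
evenly in position $(j,\lambda,l)$, with $t-2$ for each value. Hence this
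position is read as bit $\lambda$ of $s_j$. Each $I_{j,\lambda}$ has size $0$ or
$t-1\geq 2$, the shares are decoded correctly, and $A$ accepts.

In (b), consider bit $\lambda$ of $s_j$ for some $j\neq i$.

{\bf Case 1.} The bit is 1. In position $(j,\lambda,i)$, all $t-1$ parties
other than $i$ have 1. Hence $i\in I_{j,\lambda}$.

{\bf Case 2.} The bit is 0. In position $(j,\lambda,l)$ with $l\neq i$, the
blocs of $j$ and $l$ and the $t-3$ zero blocs have 0. Hence
$I_{j,\lambda}\subseteq\{i\}$.

So if $I_{j,\lambda}=\{l\}$ then $j=i$ or $l=i$. If there is no singleton, the
two cases show that all shares other than that of $i$ are decoded correctly.
These are consistent with each other. By Proposition~\ref{p:share}(a), some
decoded pair is inconsistent, and every such pair contains $i$.
\myqed

\subsection*{PROGRAMMABLE RULES}

Let $\Gamma_7$ be the tournament on $\{1,\dots,7\}$ with $i\to j$ iff $j-i$ is
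1, 2 or 4 modulo 7 (see \cite{erdos63}). Every non-zero residue is a difference
of two of these three numbers. Hence any two vertices $i$ and $j$ have a common
predecessor $\kappa(i,j)$.

We will represent strings $\sigma\in\{0,1\}^L$ by distinct votes $v(\sigma)$. In
a reading of a list of votes, $v(\sigma)$ counts as $\sigma$ and any other vote
counts as blank.

\begin{dfn}\label{d:prog}
A rule $H$ is \emph{programmable} if there is a randomized polynomial time
algorithm as follows. Its input is a circuit for a function
$D:\{0,1\}^L\to\{0,\dots,7\}$ and an integer $q\geq 1$ in unary. It outputs $m$
candidates including $f_0,\dots,f_7$, a profile $Q$, and a polynomial time
encoding $\sigma\mapsto v(\sigma)$. With probability at least $1-2^{-m}$, the
output is \emph{good}. This means that, after appending any list $U$ of at most
$q$ votes to $Q$, and however ties are broken:
\begin{enumerate}
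\item[(a)] $f_i$ beats $f_j$ for each edge $i\to j$ of $\Gamma_7$, each of
$f_1,\dots,f_7$ beats $f_0$, and $f_0$ beats all other candidates;
\item[(b)] $H$ elects $f_{D(y)}$ for some reading $y$ of $U$.
\end{enumerate}
\end{dfn}

We call the candidates $f_j$ with $j\geq 1$ \emph{finalists}.

\begin{proposition}\label{p:reduce}
Let $H$ be programmable and fix $k\geq 1$. There is a randomized polynomial time
map from quadratic systems to pairs $(P,c)$ such that the following hold for
every anonymous rule $Z$ that withstands $H$.
\begin{enumerate}
\item[(a)] If the system has a solution then, with probability at least $1/15$,
exactly $k$ manipulators can make $c$ win.
\item[(b)] If it has none then, with probability at least $255/256$,
$\opt(P,c)\geq 2k$.
\end{enumerate}
\end{proposition}
\myproof
Take $t=7$. Let $D(y)=0$ if $A$ accepts $y$, and $D(y)=\kappa(i,j)$ if $A$
accuses $\{i,j\}$. Program $H$ with $D$ and $q=2tk$ to obtain $Q$. As $m\geq 8$,
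the output is good with probability at least $255/256$. For a family $s$ of
shares, let $P(s)$ be $Q$ followed by the votes that represent the entries of
$E(s)$. Independently of $Q$, choose uniformly $i\in\{1,\dots,7\}$, then
$c\in\{f_0,f_i\}$ and $s\in V_i$. Output $(P(s),c)$. We analyse this for a fixed
good $Q$.

Suppose there is no solution, and append fewer than $2k$ votes. By
Proposition~\ref{p:accuse}(b), $H$ elects $f_{\kappa(i,j)}$ for some $j$. This
candidate beats both $f_i$ and $f_0$. Since $Z$ withstands $H$, it does not
elect $c$. This proves (b).

Suppose $x$ is a solution. By Proposition~\ref{p:share}(c), we obtain the same
distribution of outputs if we first draw $s^*$ uniformly from $V(x)$, then draw
$(i,c)$ independently of $s^*$, and delete share $i$. By
Proposition~\ref{p:accuse}(a), $H$ elects $f_0$ in $P(s^*)$. As $f_0$ beats every
candidate outside $\{f_0,\dots,f_7\}$, the winner $Z(P(s^*))$ lies in this set.
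Hence, for each $s^*$, at least one of the 14 equally likely pairs $(i,c)$ has
$c=Z(P(s^*))$. For this pair, let all $k$ manipulators vote
$v(\sigma_i(s^*_i))$. The resulting profile is a reordering of $P(s^*)$, so $c$
wins by anonymity. Finally, $\frac{255}{256}\cdot\frac1{14}>\frac1{15}$.
\myqed

\subsection*{ELIMINATION RULES}

We use one construction for all scoring vectors. A nearly uniform profile makes
every elimination rule follow the strengths in a weighted graph. Symmetries of
the profile provide the exact ties that the additional votes then decide. For
later use, we allow any number of finalists.

\begin{proposition}\label{p:elim}
Let $H$ be an elimination rule. Suppose we are given a circuit with $L$ inputs
and $t$ outputs, an oriented graph $\Gamma$ on $\{1,\dots,t\}$, and $q$ in
unary. In randomized polynomial time, we can construct $m\geq 4t$ candidates
including $f_0,\dots,f_t$, a profile $Q$ and an encoding $v$ such that, with
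probability at least $1-2^{-m}$, the following hold after appending any list $U$
of at most $q$ votes, however ties are broken.
\begin{enumerate}
\item[(a)] $f_i$ beats $f_j$ for each edge $i\to j$ of $\Gamma$, each finalist
beats $f_0$, and $f_0$ beats all other candidates.
\item[(b)] For some reading $y$ of $U$, there is a stage at which the remaining
candidates are $f_0$ and $F=\{f_j:\mbox{output $j$ is 1 on $y$}\}$. If $F$ is
non-empty and spans no edge of $\Gamma$, then $f_0$ is eliminated next.
\end{enumerate}
In particular, $H$ is programmable.
\end{proposition}
\myproof
The last claim follows by taking $\Gamma=\Gamma_7$ and letting output $j$ be 1
iff $D(y)=j$. Then $F$ is empty if $D(y)=0$, and is $\{f_{D(y)}\}$ otherwise.

{\bf The graph.} Number the wires $1,\dots,T$ in topological order, inputs
first. We may suppose that every other wire is a NAND gate fed by one or two
wires, and that the outputs are distinct gates which feed nothing. Besides
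$f_0$, there are four candidates for each wire $\omega$: two \emph{probes}
$p_\omega^0,p_\omega^1$ and two \emph{records} $r_\omega^0,r_\omega^1$. If
$\omega$ is output $j$ then $f_j$ is the record $r_\omega^1$. Let $K=t+5$ and
$W=3KT$. Each wire has a cycle of \emph{heavy} edges of weight $W$:
\[
p_\omega^0\to r_\omega^0\to p_\omega^1\to r_\omega^1\to p_\omega^0 .
\]
The remaining edges are \emph{light}:
\begin{itemize}
\item $f_0\to p_\omega^b$ of weight $K(T+1-\omega)$, increased by 1 if $\omega$
is a gate and $b=0$;
\item $r_\alpha^0\to p_\omega^1$ of weight 2 whenever $\alpha$ feeds $\omega$;
\item $f_0\to r$ of weight $t$ for each record $r$ that is not a finalist;
\item $f_j\to f_0$ for each finalist, and $f_i\to f_j$ for each edge of
$\Gamma$, all of weight 1.
\end{itemize}
While $f_0$ remains, the light edges contribute at least $-t$ to its strength.
They contribute between $-t$ and $2T$ to a record, and between
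$-K(T+1-\omega)-4$ and $-K(T+1-\omega)$ to a probe of wire $\omega$.

{\bf Elimination by strength.} Suppose that we repeatedly remove a candidate of
least strength in the remaining set. We claim that after $3(\omega-1)$ removals
we are left with $f_0$, all four candidates of each wire from $\omega$ onwards,
and one record $r_\alpha^b$ of each earlier wire $\alpha$. We call $b$ the
\emph{value} of $\alpha$.

At such a stage, the heavy edges contribute zero to every strength. By the
bounds above, both probes of $\omega$ are strictly weaker than everyone else. So
one of them, say $p_\omega^b$, is removed. This leaves the heavy path
$r_\omega^b\to p_\omega^{1-b}\to r_\omega^{1-b}$. The last candidate on this path
has strength at most $-W+2T$, and all other candidates have strength at least
$-KT-4>-W+2T$. Hence $r_\omega^{1-b}$ is removed and then, for the same reason,
$p_\omega^{1-b}$. This proves the claim, and $\omega$ has value $b$.

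If $\omega$ is a gate, and $z$ of the wires feeding it have value 0, then
$p_\omega^0$ has strength $-K(T+1-\omega)-1$ and $p_\omega^1$ has strength
$-K(T+1-\omega)-2z$. So $b=1$ iff $z\geq 1$, as required of a NAND gate. If
$\omega$ is an input, the two probes are tied.

After wire $T$, only $f_0$ and records remain. Any record that is not a finalist
has strength $-t$. While there is such a record, $f_0$ has strength at least 0
and each finalist has strength at least $2-t$. These records are therefore
removed, which leaves $f_0$ and $F$. If $F$ is non-empty and spans no edge,
$f_0$ is then the only candidate of negative strength.

{\bf A distribution on votes.} Let $\varepsilon=1/(4mW)$, and let $M'$ be a
weighted graph on the candidates with weights at most $W$. Give the vote
$\pi_1\succ\dots\succ\pi_m$ the probability
\[
\mu_{M'}(\pi)=\frac{1+\varepsilon\phi(\pi)}{m!},\qquad
\phi(\pi)=\sum_{i<m}M'(\pi_i,\pi_{i+1}).
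\]
We have $|\varepsilon\phi|\leq 1/4$, and reversing a vote negates $\phi$. So this
is a distribution. To sample from it, draw $\pi$ uniformly, keep it with
probability $(1+\varepsilon\phi(\pi))/2$, and reverse it otherwise. For $a\in S$,
$|S|=h$ and $1\leq\theta<h$, we claim that
\begin{equation}\label{e:top}
\Pr_{\mu_{M'}}[\mbox{$a$ is among the top $\theta$ of $S$}]
=\frac{\theta}{h}+\frac{\varepsilon}{m(h-1)}\sum_{a'\in S}M'(a,a').
\end{equation}
To see this, take the terms of $\phi$ that belong to one unordered pair of
candidates. Match each vote in which these two are adjacent with the vote in
which they are exchanged. The two contributions cancel unless the exchange moves
$a$ between places $\theta$ and $\theta+1$ of $S$. This requires the pair to be
$\{a,a'\}$ with $a'\in S$. In a uniform vote, $a$ is immediately above $a'$ with
probability $1/m$. Given this, the place of $a$ in $S$ is uniform on
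$1,\dots,h-1$. This proves (\ref{e:top}).

{\bf The profile.} Split our graph as $M=M_0+M_1+\dots+M_L$. Here $M_\alpha$ for
$\alpha\geq 1$ is the heavy cycle of input $\alpha$, and $M_0$ contains all other
edges. Let $\iota_\alpha$ exchange the two probes of input $\alpha$. Let $G_0$ be
the group generated by $\iota_1\cdots\iota_L$. For $\alpha\geq 1$, let $G_\alpha$
be generated by two commuting permutations. One exchanges both the probes and
the records of $\alpha$. The other is the product of the $\iota_\omega$ over all
inputs $\omega\neq\alpha$. Each $G_\alpha$ has order 2 or 4. It preserves
$M_\alpha$, and hence $\mu_{M_\alpha}$.

For each $\alpha\in\{0,\dots,L\}$, draw $N$ independent votes from
$\mu_{M_\alpha}$. Let $Q_\alpha$ contain $4/|G_\alpha|$ copies of each image of
each of these votes under $G_\alpha$. Let $Q$ consist of $Q_0,\dots,Q_L$. Put
$\delta=\varepsilon/(m(L+1))$ and $N=72qm^3/\delta^2$, which is polynomial.

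The fraction of $Q$ that ranks $a$ among the top $\theta$ of $S$ is an average of
$N(L+1)$ independent variables in $[0,1]$. By (\ref{e:top}), its expectation is
\[
\frac{\theta}{h}+\frac{\delta}{h-1}\,\str_S(a).
\]
By Hoeffding's inequality, it deviates by more than $\delta/(6m)$ with
probability at most $2\exp(-4m)$. There are at most $m^22^m$ triples
$(S,a,\theta)$. So with probability at least $1-2^{-m}$, no such deviation
occurs. We suppose this from now on. Appending $U$ changes each fraction by at
most $q/|Q|\leq\delta/(6m)$.

Strengths are integers. So if $\str_S(a)<\str_S(a')$, then $a$ has a strictly
lower $\theta$-approval score in $S$ than $a'$ for every $1\leq\theta<h$. Up to an
additive constant, each scoring vector is a non-zero, non-negative combination
of these approval vectors. Hence $H$ always eliminates a candidate of least
strength. Taking $h=2$ gives (a). For $h\geq 3$, no candidate is first in more
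than a fraction $\frac54\cdot\frac13+\frac{\delta}{3m}<\frac12$ of the votes. A
majority stop can thus occur only with two candidates left, when it agrees with
elimination.

{\bf The inputs.} Let $v(\sigma)$ be the following vote, with all other
candidates in the middle in a fixed order:
\[
p_1^{1-\sigma_1}\succ\dots\succ p_L^{1-\sigma_L}\succ\ \cdots\ \succ
p_L^{\sigma_L}\succ\dots\succ p_1^{\sigma_1}.
\]
Let $S$ be the remaining set when input $\omega$ is reached. It contains both
records of $\omega$, and both or neither of the probes of each input. Hence
every $G_\alpha$ has an element that maps $S$ onto itself and exchanges the
probes of $\omega$. As this element preserves $Q_\alpha$, the two probes receive
exactly the same score from $Q$. Within $S$, the vote $v(\sigma)$ ranks
$p_\omega^{\sigma_\omega}$ last and the other probe first. This separates them by
$w_1-w_h$, and no vote separates them by more. So if more than half of $U$ has
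$b$ in position $\omega$, then $p_\omega^b$ is eliminated and $\omega$ has value
$b$. The values of the inputs therefore form a reading of $U$, which proves (b).
\myqed

\subsection*{RANKED PAIRS AND NANSON'S RULE}

These two rules depend only on margins, and we can program them
deterministically. In both proofs, the wires are $1,\dots,T$ in topological order
with the inputs first. The gates are NOR gates, and the seven outputs are
distinct gates that feed nothing.

\begin{proposition}\label{p:rp}
Ranked pairs is programmable.
\end{proposition}
\myproof
Let output $j$ be 0 iff $D(y)=j$. Form an undirected graph whose nodes are the
wires, with each gate joined to the wires that feed it. For each input $\omega$,
add a node $\bar\omega$ joined only to $\omega$. The candidates are $f_0$, and
$p_\omega$ and $r_\omega$ for each node $\omega$. If $\omega$ is output $j$ then
$f_j=r_\omega$. We use five classes of edges with positive weights, each class
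heavier than the next:
\begin{enumerate}
\item $r_\omega\to p_\alpha$ for each ordered pair of adjacent nodes;
\item $p_\omega\to r_\omega$ for each node, with weights strictly decreasing in
the order of the wires, and with equal weights for $\omega$ and $\bar\omega$;
\item edges from $f_0$ to all other candidates except the finalists;
\item $f_j\to f_0$ for each finalist;
\item $f_i\to f_j$ for each edge of $\Gamma_7$.
\end{enumerate}
Weights up to $T+4$ suffice. Let $Q$ have margins $2(q+1)M$. Then $U$ can neither
reverse an edge nor reorder pairs of different weights. In particular,
Definition~\ref{d:prog}(a) holds.

Class 1 is acyclic, so it is locked. While we process class 2, a locked path from
$r_\omega$ to $p_\omega$ must begin $r_\omega\to p_\alpha\to r_\alpha$ for some
neighbour $\alpha$. Any such beginning is completed by $r_\alpha\to p_\omega$. So
the class 2 edge of a node is locked iff that of no neighbour is already locked.
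For an input $\omega$, exactly one of the edges of $\omega$ and $\bar\omega$ is
locked, namely the one taken first. Put $y_\omega=1$ iff it is the edge of
$\omega$. By induction, the edge of a gate is locked iff the gate has value 1
on $y$.

Let $v(\sigma)$ have $p_\omega\succ r_\omega$ and
$r_{\bar\omega}\succ p_{\bar\omega}$ if $\sigma_\omega=1$, and the two opposite
preferences otherwise. Such a vote exists as the pairs are disjoint. It moves the
difference between the two margins by 2, and no vote moves it by more. Hence $y$
is a reading of $U$.

Class 3 is locked, as no locked edge enters $f_0$ yet. If $j\geq 1$ and
$j\neq D(y)$, a locked edge of class 2 enters $f_j$. So if $D(y)=0$, only $f_0$
can win. If $D(y)=j\geq 1$, no locked edge enters $f_j$ before class 5. Then
$f_j\to f_0$ is locked, and only $f_j$ can win.
\myqed

\begin{proposition}\label{p:nanson}
Nanson's rule is programmable.
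\end{proposition}
\myproof
A candidate's Borda score less the average is half the sum of its margins over
the remaining candidates. Let $Q$ have margins $2mqM$, for the graph $M$ below.
Then, whatever $U$ is, each round eliminates all candidates of negative strength
and keeps all those of positive strength.

Let output $j$ be 1 iff $D(y)=j$. The candidates are $f_0$, a record $r_\omega$
for each wire, a probe $p_\omega$ for each input, and \emph{timers}
$\tau_1,\dots,\tau_R$ where $R=2T+1$. If $\omega$ is output $j$ then
$f_j=r_\omega$. The edges between non-timers are:
\begin{itemize}
\item $r_\omega\to p_\omega$ for each input, and $r_\alpha\to r_\omega$ whenever
$\alpha$ feeds $\omega$, of weight 20;
\item edges of weight 2 from $f_0$ to all probes and all records that are not
finalists;
\item $f_j\to f_0$ for each finalist, and $f_i\to f_j$ for each edge of
$\Gamma_7$, of weight 1.
\end{itemize}
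Let $K$ be one more than their total weight. For each non-timer $a$, set
$M(a,\tau_\rho)=g_a(\rho)-g_a(\rho+1)$, where $g_a(R+1)=0$. The timers
$\tau_\rho,\dots,\tau_R$ then contribute $g_a(\rho)$ to the strength of $a$. We
take $g_{f_0}(\rho)=K(R+1-\rho)$, so $f_0$ beats every timer and
Definition~\ref{d:prog}(a) holds. All other values $g_a(\rho)$ with $\rho\leq R$
equal $K$, except that
\[
g_{p_\omega}(2\omega-1)=22,\quad g_{p_\omega}(2\omega)=0,\quad
g_{r_\omega}(2\omega)=
\begin{cases}
-20n_\omega-10&\mbox{for an input,}\\
-20n_\omega+10&\mbox{for a gate.}
\end{cases}
\]
Here $n_\omega$ is the number of gates that $\omega$ feeds. Finally, let $W$ be one
more than the total absolute weight so far. Add $\tau_{\rho+1}\to\tau_\rho$ of
weight $W(R-\rho)$ for each $\rho<R$.

By induction, round $\rho\leq R$ starts with exactly the timers
$\tau_\rho,\dots,\tau_R$ and eliminates $\tau_\rho$. Indeed, for $\rho<R$ the
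edges between timers contribute at most $-W$ to $\tau_\rho$, and $W$ to each later
timer. In round $R$, every other remaining candidate beats $\tau_R$. By the choice
of $K$, a non-timer survives each of these rounds, except possibly the rounds
displayed for it above.

For an input $\omega$, the probe has strength $22-20-2=0$ in round $2\omega-1$. So
$U$ and the tie-breaking decide whether it survives. Put $y_\omega=1$ iff it does.
A surviving probe has strength $-22$ in the next round and is eliminated. Now
consider any record $r_\omega$ in round $2\omega$. The records of all gates that
$\omega$ feeds are present, and cancel the term $-20n_\omega$. The edges of weight
1 and 2 contribute at most 7 in absolute value. Hence the record of an input
survives iff its probe is present. The record of a gate survives iff no record of
a wire feeding it is present.

After round $R$, we are thus left with $f_0$ and the records of the wires of value
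1 on $y$. No edge of weight 20 joins two of these, and at most one is a finalist.
If there are other records, they have strength $-2$ and go in the next round,
while $f_0$ and any finalist have positive strength. The finalist, if there is
one, then beats $f_0$. So $f_{D(y)}$ wins.

Let $v(\sigma)$ rank the probes with $\sigma_\omega=1$ at the top, earliest input
first, and the other probes at the bottom, earliest input last. In round
$2\omega-1$ the earlier probes have gone. So this vote gives $p_\omega$ the largest
possible Borda score if $\sigma_\omega=1$, and the smallest otherwise. These two
scores are equally far from the average. Hence $y$ is a reading of $U$.
\myqed

\subsection*{INHERITING RESISTANCE}

We can now put the pieces together.

\begin{theorem}\label{thm:main}
Let $H$ be an elimination rule, ranked pairs or Nanson's rule, and fix $k\geq 1$.
For every anonymous rule $Z$ that withstands $H$, manipulation of $Z$ by $k$ voters
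is NP-hard under randomized reductions. In particular, if $H$ breaks ties
anonymously, this holds for $H+X$ for every anonymous rule $X$.
\end{theorem}
\myproof
By Propositions \ref{p:elim}, \ref{p:rp} and \ref{p:nanson}, $H$ is programmable.
Proposition~\ref{p:reduce} yields a positive instance with probability at least
$1/15$ if the system is solvable, and at most $1/256$ if it is not. A constant
number of independent repetitions distinguishes the two cases with bounded error.
If $H$ and $X$ are anonymous, then $H+X$ is anonymous and withstands $H$.
\myqed

The theorem also holds if the manipulators control tie-breaking, as in
\cite{nwx12}. Part (a) of Proposition~\ref{p:reduce} needs just one anonymous way
of breaking ties, and part (b) holds for every way.

The partner may be cup, Copeland, maximin or Bucklin, or itself a combination of
any number of anonymous rules. A designer can therefore choose $X$ for its
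normative properties alone. For instance, if $X$ is anonymous and Condorcet
consistent, then $STV+X$ takes Condorcet consistency from $X$ and resistance from
STV.

The same argument applies when rules are combined in sequence. The second rule may
consult the whole profile, including the positions of eliminated candidates.

\begin{theorem}\label{thm:short}
Let $H$ be an elimination rule without the majority stop, and fix $d,k\geq 1$. Let
$Z$ be any anonymous rule that always elects one of the last $d$ candidates to
remain under $H$. Then manipulation of $Z$ by $k$ voters is NP-hard under
randomized reductions.
\end{theorem}
\myproof
Take $t=d+2$. Build a circuit whose output $j$ is 0 iff $j$ belongs to the pair
that $A$ accuses, using the pair $\{1,2\}$ if $A$ accepts. Apply
Proposition~\ref{p:elim} with $q=2tk$ and with no edges in $\Gamma$. When the
construction succeeds, the last $d$ candidates are the finalists outside this pair.

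Choose $i\in\{1,\dots,t\}$ and $s\in V_i$ uniformly, and output $(P(s),f_i)$, with
$P(s)$ as in Proposition~\ref{p:reduce}. Suppose the construction succeeds. If there
is no solution, $i$ is accused whenever fewer than $2k$ votes are appended, so $f_i$
cannot win. If $x$ is a solution, draw $s^*\in V(x)$ first as before. Then
$Z(P(s^*))$ is a finalist, and equals $f_i$ with probability $1/t$. In that event
the manipulators succeed by restoring bloc $i$. The probability of a positive
instance is thus at least $(1-2^{-m})/t\geq 1/(2t)$ for a solvable system, and at
most $2^{-m}\leq 1/(4t)$ otherwise. Repetition separates the two cases.
\myqed

\section{APPROXIMATION}

A hard rule may still be easy to manipulate with a slightly larger coalition. For
Borda, a greedy method uses at most one manipulator more than the optimum
\cite{zpr08}. Narodytska, Walsh and Xia showed that this particular method can
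perform badly on a combination \cite{nwx12}. For the combinations considered here,
no efficient method has such a guarantee unless NP = RP.

\begin{proposition}\label{p:approx}
Let $Z$ be as in Theorem~\ref{thm:main} or Theorem~\ref{thm:short}. Fix
$1\leq\gamma<2$ and $C\geq 0$. Computing a value between $\opt(P,c)$ and
$\gamma\,\opt(P,c)+C$ is NP-hard under randomized reductions.
\end{proposition}
\myproof
Choose $k$ with $\gamma k+C<2k$. Such a value is below $2k$ if $\opt(P,c)\leq k$,
and is at least $2k$ if $\opt(P,c)\geq 2k$. These are the two cases produced by
Proposition~\ref{p:reduce} and by the proof of Theorem~\ref{thm:short}.
\myqed

\section{CONCLUSION}

We have shown that STV, ranked pairs and the rules of Baldwin, Coombs and Nanson,
with anonymous tie-breaking, pass their resistance to manipulation through a run-off
with any anonymous partner, unless NP = RP. The resistance extends to approximating
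the size of the coalition within any constant factor below 2. It need not survive a
second run-off.

Three questions remain. Our reductions are randomized, and we do not know whether
P $\neq$ NP is enough for every polynomial time partner. We have treated the run-off
between two rules, and have not settled the recursive combinator of \cite{nwx12}
applied to three or more rules at once. Finally, our results concern the worst case.
Experiments suggest that manipulation of STV is often easy to decide in practice
\cite{walsh09}, and it would be interesting to know whether some natural partner
changes this.

\end{document}
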